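# Continuous-Time TDC of Uncertain EL Systems with Only Position Feedback: The Standard Laws Are Unstable, and One Sign Change Gives Semi-Global Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract—** Time-delayed control (TDC) cancels the unknown dynamics of an Euler-Lagrange (EL) system by reusing the torque applied one delay $h$ earlier. This paper analyses the continuous-time loop in which that torque is reused unfiltered and only position is measured. With positive diagonal gains and the usual derivative estimators, every set point of every smooth EL system is shown to be unstable, for every delay and tuning. The cause is an infinite family of nearly $h$-periodic modes. The remedy is to estimate derivatives by differences over one delay, and to reverse the sign of the latest sample in the proportional term. For exact positions, Hölder continuous uncertainty and initial torque, small $h$, and a sharp inertia condition, the resulting law recovers the nominal error dynamics semi-globally. Its time-delayed estimation error is proved to be bounded and ultimately small. With plain backward differences, the inertia condition is $\hat M<(\pi^2/2)M(q)$. Finally, even on a point mass, no law with unfiltered torque memory has a global ultimate velocity bound under small measurement noise.

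## Nomenclature

| Symbol | Meaning |
|---|---|
| $\nabla f$ | $f(t)-f(t-h)$ |
| $\bar f$ | Average of $f$ over $[t-h,t]$ |
| $\tilde\mu(z)$ | Laplace transform of a measure or function $\mu$ |
| $\omega_k$ | $2\pi k/h$ |
| $\Vert f\Vert_\alpha$ | Supremum norm plus $\alpha$-Hölder seminorm |
| $C,c$ | Positive constants that may change between lines |

## I. Introduction

### A. Background and Motivation

TDC [1], [2] replaces a dynamic model by time-delayed estimation (TDE), which infers the present uncertainty from the torque and acceleration at time $t-h$. Its stability is usually argued in continuous time from the condition $\|M^{-1}\hat M-I\|<1$, where $M$ is the inertia matrix and $\hat M$ is a constant gain. Recent adaptive versions use state-dependent bounds on the TDE error, but assume that acceleration is available [3], [4].

Most robots measure only position. Roy, Kar, Lee, Tsagarakis and Caldwell [5] therefore sought a continuous-time theory that includes the derivative estimator. Their Time-Delayed Adaptive Robust Control (TARC) uses the algebraic estimator of [6], partly to dispense with low-pass filters. Their analysis, however, takes the boundedness of the TDE error as its starting point.

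Other work treats different loops. Discrete-time TDC is studied in [7], and its equivalence with PID control in [8]. The recent position-only design [9] uses an artificial delay but does not reuse past torque.

The recursion $\tau(t)=\tau(t-h)+\cdots$ is also the internal model of repetitive control. Hara et al. [10] showed that it rules out exponential stability for strictly proper linear plants. Non-exponential stabilization is known for linear systems [11], and for robots with measured velocity and periodic tasks [12]. These results do not cover an unknown nonlinear plant with position feedback and a persistent nonperiodic reference. In that setting the damping of the modes tends to zero with frequency, while the plant forces and couples them indefinitely.

### B. Contributions

1. Theorem 1 gives a trace test for instability. It shows that the standard position-only laws, including TARC with diagonal design matrices, are unstable at every set point.

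2. Theorem 2 is the main result. It treats a family of laws with a scalar weight $\nu$ on the latest position sample, in which conventional TDC has $\nu=1$. Under a sharp inertia condition, for Hölder data and small $h$, the TDE error becomes small from all initial conditions of a prescribed size exactly when $\nu<0$. No bound on that error is presupposed.

3. Theorem 3 establishes limits on a point mass. Linear finite-window laws cannot avoid algebraic transients, and they either retain undamped modes or fail under merely bounded disturbances. No estimator or adaptive law gives a global ultimate velocity bound under noise.

The central estimate adapts an idea from parabolic equations: maximal regularity can hold in Hölder spaces although it fails in the supremum norm [13]. It is proved by the dyadic method of [14].

### C. Organization

Section II proves the instability and introduces the new law. Section III contains its stability analysis, the limits, and the parameter selection. Section IV concludes.

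## II. Controller Design

### A. Time-Delayed Control and Its Instability

Consider the EL system

$$M(q)\ddot q+N(q,\dot q)=\tau+d(t),\qquad q\in\mathbb R^n. \tag{1}$$

**Assumption 1.** $M$ and $N$ are $C^2$, and $M(q)$ is symmetric positive definite. The constant gains $\hat M,K_1,K_2$ are diagonal and positive definite.

For a reference $q^d$, put $e=q-q^d$ and $x=(e,\dot e)$. The overall TDE error, which includes differentiation errors, is $\sigma=\ddot e+K_2\dot e+K_1e$. Thus

$$\dot x=Ax+B\sigma,\qquad A=\begin{bmatrix}0&I\\-K_1&-K_2\end{bmatrix},\quad B=\begin{bmatrix}0\\I\end{bmatrix}, \tag{2}$$

and $A$ is Hurwitz. The ideal TDC law is

$$\tau(t)=\tau(t-h)-\hat M\ddot q(t-h)+\hat M(\ddot q^d-K_2\dot e-K_1e). \tag{3}$$

In this subsection $q^d$ is constant and $d=0$. Replacing the derivatives in (3) by linear estimates that vanish on constants gives a law of the form

$$\nabla\tau(t)=-\int_{[0,\infty)}d\mu(\theta)\,e(t-\theta)-\Gamma(t)e(t). \tag{4}$$

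Here $\mu$ is a real matrix measure with $\int e^{c\theta}d|\mu|<\infty$ for some $c>0$. The term $\Gamma$ allows for the drift of an adaptive gain and satisfies $|\Gamma(t)|\le C\int_0^t|e|$. These requirements need only hold while $e$ is small. The law is called *linear* if $\Gamma=0$.

Let $M_0=M(q^d)$ and $\tau^*=N(q^d,0)$. Let $N_0,N_1$ be the derivatives of $N$ in $q,\dot q$ at $(q^d,0)$. The characteristic matrix is

$$D(z)=(1-e^{-zh})(M_0z^2+N_1z+N_0)+\tilde\mu(z).$$

The set point is *unstable* if, for some $\eta_0>0$, there are arbitrarily small smooth initial histories of $(e,\tau-\tau^*)$ from which no solution stays in $|x|<\eta_0$ forever.

**Lemma 1.** *If $\det D$ has a zero with positive real part, the set point of (1), (4) is unstable.*

*Proof.* On any half-plane $\operatorname{Re}z\ge c>0$, the factor $1-e^{-zh}$ is bounded away from zero and $\tilde\mu$ is bounded. Such a half-plane therefore contains finitely many zeros. Choose a zero with the largest real part $\gamma>0$.

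Let $(x_l,\tau_l)$ be a corresponding real exponential solution of the linearized loop, normalized by $\max_t e^{-\gamma t}|x_l(t)|=\delta$. The maximum is attained at times $t_m\to\infty$. Start the nonlinear loop from the past of this solution.

While $|x(t)|\le2\delta e^{\gamma t}$ and this bound is small, summing (4) gives $|\tau-\tau^*|\le C\delta e^{\gamma t}$. The nonlinear remainder in (1) and the term $\Gamma e$ are then $O(\delta^2e^{2\gamma t})$. Eliminating the torque by $\nabla^{-1}f=\sum_{j\ge0}f(\cdot-jh)$ shows that $\xi=x-x_l$ satisfies

$$\dot\xi=\mathcal K*\xi+O(\delta^2e^{2\gamma t}),\qquad \xi=0\ \text{ for }t\le0.$$

The measure $e^{-2\gamma t}\mathcal K$ is finite. Moreover,

$$\det(zI-\tilde{\mathcal K}(z))=\frac{\det D(z)}{(1-e^{-zh})^n\det M_0}\ne0\qquad(\operatorname{Re}z\ge2\gamma).$$

A Volterra integro-differential equation with a finite measure kernel and no characteristic zero in the closed right half-plane has an integrable resolvent [15, Ch. 3]. Applying this to $e^{-2\gamma t}\xi$ gives $|\xi|\le C\delta^2e^{2\gamma t}$.

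Fix a small $\eta$ with $C\eta\le1/2$, and take $\delta=\eta e^{-\gamma t_m}$. The assumed bound then persists up to $t_m$, and $|x(t_m)|\ge\eta/2$. ∎

Define the total weight that the law places on the delay grid:

$$K_*=\sum_{j\ge0}\mu(\{jh\}).$$

**Theorem 1.** *Under Assumption 1, if $\operatorname{tr}(M_0^{-1}K_*)>0$, then $\det D$ has infinitely many zeros with positive real part, and the set point of (1), (4) is unstable.*

*Proof.* As $k\to\infty$, locally uniformly in $\zeta$,

$$D\Big(i\omega_k+\frac{\zeta}{h\omega_k^2}\Big)=-\zeta M_0+\tilde\mu(i\omega_k)+o(1). \tag{5}$$

The averages $m^{-1}\sum_{k=1}^m e^{-i\omega_k\theta}$ converge boundedly to the indicator of $h\mathbb Z$. Hence

$$\frac1m\sum_{k=1}^m\tilde\mu(i\omega_k)\longrightarrow K_*.$$

Along some subsequence, therefore, $\tilde\mu(i\omega_k)\to K_\infty$ with $\operatorname{Re}\operatorname{tr}(M_0^{-1}K_\infty)>0$. So $M_0^{-1}K_\infty$ has an eigenvalue with positive real part. By (5) and Hurwitz's theorem, every large $k$ in the subsequence gives a zero of $\det D$ in the open right half-plane. Lemma 1 completes the proof. ∎

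The proportional term of (3) contributes $\hat MK_1$ to $K_*$. The usual derivative estimators, applied joint by joint and possibly delayed by $h$, contribute as follows:

- Finite differences on the grid $h\mathbb Z$ contribute zero, since their weights sum to zero.
- Algebraic estimators and stable strictly proper filters contribute zero, since they have no atoms.
- The differentiators $z^j/(1+\epsilon z)^j$ contribute a positive diagonal matrix.

Call the resulting laws *standard*. For each of them $K_*$ is positive diagonal, so Theorem 1 applies for every plant, delay, window and tuning.

Near $e=0$, the switching term of TARC is $-\hat c(t)Ke$, with $\hat c>0$ and $|\dot{\hat c}|\le C|e|$. The matrix $K$ is a positive multiple of the off-diagonal block of its Lyapunov matrix, and is positive diagonal when the Lyapunov weight is diagonal. This adds $\hat c(0)\hat MK$ to $K_*$ and leaves an admissible $\Gamma$. Hence TARC is also unstable.

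### B. Reflected Time-Delayed Control (RTDC)

Let $\psi_1,\psi_2$ be finite signed measures of total mass one on $[0,r]$. Define the smoothed errors $e_i(t)=\int e(t-h\theta)\,d\psi_i(\theta)$, and consider

$$\tau(t)=\tau(t-h)-\hat M\left[\frac{\nabla^2e_2}{h^2}+K_2\frac{\nabla e_1}{h}+K_1\big(\bar e+\nu(e-\bar e)\big)\right]. \tag{6}$$

This law uses only $q-q^d$ and the past torque. With $e_1=e_2=e$ and $\nu=1$, it is conventional backward-difference TDC. The law with $\nu<0$ is called RTDC. For $\nu=-1$, the proportional term is $K_1(2\bar e-e)$, so the latest sample is reflected about its moving average.

The smoothing measures accommodate general estimators. By Taylor's formula, any scalar finite-window linear estimator of $e^{(i)}$ that is exact on polynomials of degree at most $i$ has the form $\int e^{(i)}(t-h\theta)\,d\psi_i(\theta)$. Law (6) averages such a velocity estimate once, and such an acceleration estimate twice, over one delay.

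**Assumption 2.** The signals $q^d,\dot q^d,\ddot q^d,d$ are bounded. The signals $\ddot q^d,d$ are uniformly Hölder continuous with exponent $\beta\in(0,1]$. An exponent $\alpha\in(0,1)$ with $\alpha\le\beta$ is fixed.

An *initial condition of size $R$* consists of:

- a history of $e$ on $[-(r+2)h,0]$, with $\dot e$ Lipschitz and $|e|,|\dot e|,|\ddot e|\le R$;
- a torque memory with $\|\tau(h\,\cdot)\|_\alpha\le R$ on $[-1,0]$, such that (6) holds at $t=0$.

The last requirement can be met by initializing the memory with a linear ramp. It excludes a torque jump, which the recursion would copy forever. The method of steps gives a unique solution, which continues as long as $x$ is bounded.

### C. Comparison with Existing TDC

Theorem 1 shows that $\|M^{-1}\hat M-I\|<1$ does not ensure even local stability once the derivatives are estimated. It makes no claim about TARC far from the set point. The ultimate boundedness theorem in the preprint [5] does not settle that question either, since the matrix it requires to be positive definite has a singular diagonal block.

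Theorem 1 does not apply to a digital controller that holds the torque for the whole delay, as in [7], because the hold removes the oscillatory modes. They return when the delay spans $m\ge3$ samples. For a unit mass with a zero-order hold and backward differences over $h$, the characteristic equation is

$$\delta+\hat Mp(z)(\delta^2+K_2h\delta+K_1h^2)=0,\qquad \delta=1-z^{-m},\quad p(z)=\frac{z+1}{2m^2(z-1)^2}.$$

At $h=0$, the number $z_1=e^{2\pi i/m}$ is a simple root. It continues to a root with $\delta=-\hat MK_1h^2p(z_1)+O(h^3)$. Since $\operatorname{Re}p(z_1)=-\cot^2(\pi/m)/(4m^2)<0$, this root has $|z|>1$ for small $h>0$.

The instability can be slow. For continuous-time backward differences on a unit mass, (5) gives growth rates asymptotic to $\hat MK_1h/(2\pi k)^2$.

## III. Stability and Parameter Selection of RTDC

### A. Stability Analysis of RTDC

Let $b$ be the 1-periodic function given on $[0,1]$ by

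$$b(\theta)=\frac1{12}-\frac{\theta(1-\theta)}2=\sum_{k\ne0}\frac{e^{2\pi ik\theta}}{(2\pi k)^2}.$$

For 1-periodic $f$, put $\mathcal Gf(s)=\int_0^1b(s-\theta)f(\theta)\,d\theta$. This operator annihilates constants, and its eigenvalues accumulate at zero. The next lemma provides a finite gain despite that absence of a spectral gap.

**Lemma 2.** *Let the matrices $S_j$ be self-adjoint for one fixed inner product, with spectra in a fixed compact subset of $(0,\infty)$. There are $\kappa_0,C>0$ with the following property. Suppose that $0<\kappa\le\kappa_0$, that $Y_0$ has zero mean, and that the 1-periodic functions $Y_j,\rho_j$ satisfy*

$$Y_{j+1}=Y_j-\kappa\mathcal G(S_jY_j+\rho_j),\qquad\|\rho_j\|_\alpha\le\varepsilon+\varepsilon_j,$$

*where $\varepsilon,\varepsilon_j\ge0$. If $\|Y_0\|_\alpha$ and $E=\varepsilon+\kappa\sum_j\varepsilon_j$ are finite, then*

$$\|Y_j\|_\alpha\le C(\|Y_0\|_\alpha+E),\qquad \|Y_j\|_\infty\le C\big((1+\kappa j)^{-\alpha/2}\|Y_0\|_\alpha+E\big). \tag{7}$$

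*For an infinite sequence, also*

$$\limsup\|Y_j\|_{\alpha/2}\le C\limsup\|\rho_j\|_{\alpha/2}. \tag{8}$$

*Proof.* Choose a smooth $\chi$ supported in $1/2\le|\xi|\le2$, with $\sum_{l\ge0}\chi(2^{-l}\xi)=1$ for $|\xi|\ge1$. Let $\Delta_l$ multiply the $k$th Fourier coefficient by $\chi(2^{-l}k)$. For zero-mean $f$, the norm $\|f\|_\alpha$ is equivalent to $\sup_l2^{l\alpha}\|\Delta_lf\|_\infty$ [14, Ch. 2].

The propagator from step $i$ to step $j$ has the symbol

$$\Phi_{j,i}(\xi)=\Big(I-\frac{\kappa S_{j-1}}{(2\pi\xi)^2}\Big)\cdots\Big(I-\frac{\kappa S_i}{(2\pi\xi)^2}\Big).$$

Take complex $\xi$ with $|\xi|\ge1/8$ and within angle $\pi/6$ of the real axis. For small $\kappa$, every eigenvalue $\zeta$ of $\kappa S_i/(2\pi\xi)^2$ satisfies $|\zeta|\le1/2$ and $\operatorname{Re}\zeta\ge|\zeta|/2$. Hence $|1-\zeta|^2\le1-|\zeta|/2$. Each factor is normal for the same inner product, so

$$\|\Phi_{j,i}(\xi)\|\le e^{-c\kappa(j-i)/|\xi|^2}.$$

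By Cauchy's estimates, the function $\xi\mapsto\Phi_{j,i}(2^l\xi)$ and its first two derivatives are bounded by $Ce^{-c\kappa4^{-l}(j-i)}$ for real $1/4\le|\xi|\le4$. Multiply it by a cutoff supported there and equal to one on the support of $\chi$. Two integrations by parts bound the inverse Fourier transform by $Ce^{-c\kappa4^{-l}(j-i)}/(1+s^2)$.

Dilation and periodization do not increase the $L^1$ norm of this kernel. On the range of $\Delta_l$, the propagator therefore has supremum-norm gain at most $Ce^{-c\kappa4^{-l}(j-i)}$. In the same way, $\mathcal G$ has gain at most $C4^{-l}$. Variation of constants yields

$$2^{l\alpha}\|\Delta_lY_j\|_\infty\le Ce^{-c\kappa4^{-l}j}\|Y_0\|_\alpha+C\sum_{i<j}\kappa4^{-l}e^{-c\kappa4^{-l}(j-1-i)}\|\rho_i\|_\alpha. \tag{9}$$

Each weight in the sum is at most $\kappa$, and their total is bounded independently of $l$ and $\kappa$. Taking the supremum over $l$ proves the first part of (7). Summing the pieces proves the second, because

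$$\sum_{l\ge0}2^{-l\alpha}e^{-c\kappa4^{-l}j}\le C(1+\kappa j)^{-\alpha/2}.$$

For (8), apply (9) with exponent $\alpha/2$ to each fixed $l$. By (7), the quantities $2^{l\alpha/2}\|\Delta_lY_j\|_\infty$ tend to zero as $l\to\infty$, uniformly in $j$. ∎

Let $\varphi=\mathbf 1_{[0,1]}*\psi_2$, which has integral one. The inertia condition is:

**(S)** For every $q$ and every eigenvalue $\lambda$ of $M^{-1}(q)\hat M$, all zeros of $z+\lambda\tilde\varphi(z)$ have negative real part.

Adding a *ripple* $p\in\mathbb R^n$ will mean adding $p\sin(2\pi t/h)$ to the initial torque memory. This preserves (6) at $t=0$.

**Theorem 2.** *Let Assumptions 1–2 and (S) hold, and fix $R$. There are $h_0,C,c>0$ such that the following statements hold for (1), (6), for every $h\le h_0$ and every initial condition of size $R$.*

*(i) If $\nu<0$, the solution exists for all $t\ge0$, the torque is bounded, and*

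$$|x(t)-e^{At}x(0)|\le Ch^\beta, \tag{10}$$

$$|\sigma(t)|\le C\big(h^\beta+(1+ht)^{-\alpha/2}\big). \tag{11}$$

*If $q^d$ and $d$ are constant, then $x(t)\to0$ and $\sigma(t)\to0$.*

*(ii) If $\nu=0$, then (10) holds, but*

$$|M(q)\sigma(t)-P(t/h)|\le C(h^\beta+e^{-ct/h})$$

*for a 1-periodic function $P$ fixed by the initial condition. A ripple $p$ adds $p\sin(2\pi s)$ to $P(s)$, and so never decays.*

*(iii) If $\nu>0$, fix any $L_0$, on which $h_0$ and $C$ may also depend. The ripples $|p|\le1$ whose solutions satisfy $|\sigma|\le L_0$ throughout form a set of diameter at most $Ch^\beta$.*

*Conversely, suppose that (S) fails at $q^*$ through a zero with positive real part. Then the set point $q^*$ is unstable for every $\nu$ and all sufficiently small $h$.*

*Proof.* Signals are regarded as functions of $s=t/h$. A prime denotes $d/ds$, a dot still denotes $d/dt$, and convolutions are in $s$. Put

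$$a=\ddot e,\qquad u=-K_2\dot e-K_1e,\qquad Q=\hat MK_1,$$

so that $\sigma=a-u$. Work on any interval $0\le s\le T$ on which the solution exists and $|x(t)-e^{At}x(0)|\le1$. There $(q,\dot q)$ lies in a fixed compact set. All constants are independent of $h\le1$ and $T$.

The first four parts of the proof hold for every $\nu$.

**(1) Separation of the periodic modes.** Define

$$\Theta=\frac{\nabla e_2}{h^2}+\frac{K_2e_1}{h}+\frac{K_1}{h}\int_0^te\,dt+\nu K_1\Big(\frac e2+\frac{h\dot e}{12}\Big),$$

$$y=\tau+\hat M\Theta+y_c,\qquad w=M\sigma-y,$$

where the constant vector $y_c$ is chosen below. The trapezoidal rule with remainder gives

$$e-\bar e-\tfrac12\nabla e-\tfrac h{12}\nabla\dot e=-h^2\int_0^1b(\theta)a(s-\theta)\,d\theta.$$

Consequently, (6) is equivalent to $\nabla y=\nu h^2Q\int_0^1b(\theta)a(s-\theta)\,d\theta$. It follows that

$$P(s)=y(s)-\nu h^2Q\int_0^sb(s-\theta)a(\theta)\,d\theta \tag{12}$$

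is continuous and 1-periodic for $s\ge-1$. Choose $y_c$ so that $P$ has zero mean. Direct differentiation gives

$$\Theta'=\varphi*a+K_2\dot e_1+K_1e+\nu K_1\Big(\frac{h\dot e}2+\frac{h^2a}{12}\Big). \tag{13}$$

On $[-1,0]$ this is bounded by the initial data. Hence $\|P\|_\alpha\le C$.

Write $\|f\|_{[s]}$ for the $C^\alpha$ norm on $[s-1,s+1]\cap[0,T]$, and set

$$L=1+\sup_{0\le s\le T}\big(\|y\|_{[s]}+\|w\|_{[s]}\big),\qquad\varepsilon=h^\beta+hL.$$

The number $L$ is finite, since (6) propagates Hölder continuity over bounded intervals. Also,

$$|a|\le CL,\qquad|M'|\le Ch,\qquad|u'|+|N'|\le ChL.$$

For integers $0\le j\le T$, define the zero-mean periodic functions

$$Y_j(s)=P(s)+\nu h^2Q\int_0^j\min(1,j-\theta)\,b(s-\theta)a(\theta)\,d\theta.$$

If $|s-j|\le2$, the integrals defining $y$ and $Y_j$ differ only on an interval of bounded length. Since $b$ is Lipschitz,

$$\|y-Y_j\|_{[s]}\le Ch^2L\quad(|s-j|\le1),\qquad|\bar y(s)|\le Ch^2L\quad(s\ge1). \tag{14}$$

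**(2) Estimate of $w$.** Let $g=d-M\ddot q^d$. By (1),

$$w=g-N-Mu-\hat M\Theta-y_c.$$

In (13), $K_2\dot e_1+K_1e=-\varphi*u+O(hL)$. Therefore

$$(w-g)'=-\hat M\,\varphi*\sigma+O(hL). \tag{15}$$

For $s\le r+2$, equation (12) gives $y=P+O(h^2L)$. Since $\sigma=M^{-1}(y+w)$ for $s\ge0$, Gronwall's inequality bounds $w$ and $(w-g)'$ there by $C(1+\varepsilon)$.

For $s\ge r+2$, estimate (14) gives $\varphi*y=\psi_2*\bar y=O(h^2L)$. The periodic modes thus drop out of (15):

$$\varphi*\sigma=M^{-1}\,\varphi*w+O(hL).$$

By Assumption 2, both $\bar g'$ and the local $C^\alpha$ norm of $g-\bar g$ are $O(h^\beta)$. Hence $v=w-g+\bar g$ satisfies

$$v'=-\hat MM^{-1}(q)\,\varphi*v+O(\varepsilon). \tag{16}$$

The matrix $\hat MM^{-1}$ is diagonalized by $\hat M^{1/2}$ times an orthogonal matrix. By (S), each retarded equation obtained by freezing $q$ is exponentially stable [16]. The stability is uniform over the compact set of positions, because the solution operators depend continuously on $q$.

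Choose $T_0$ such that all frozen flows halve the history norm in time $T_0$. On an interval of that length, freezing $q$ in (16) costs $O(hL)$. Thus the history norm at the end of the interval is at most half its initial value plus $C\varepsilon$. Iterating, and using (16) to bound $v'$, gives

$$\|w\|_{[s]}\le C(e^{-cs}+\varepsilon). \tag{17}$$

**(3) Estimate of the tracking error.** For $t\ge h$, estimates (14) and (17) give $|\bar\sigma|\le C(e^{-ct/h}+\varepsilon)$. Averaging (2) gives $\dot{\bar x}=A\bar x+B\bar\sigma$. Over one delay, $x$ changes by at most $ChL$. Since $A$ is Hurwitz,

$$|x(t)-e^{At}x(0)|\le C\varepsilon. \tag{18}$$

**(4) Evolution of the periodic modes.** Let $\Lambda(\theta)=\max(0,1-|\theta|)$, and define

$$\Pi_jf(\theta)=\sum_{m\in\mathbb Z}\Lambda(\theta+m-j)f(\theta+m).$$

This operator produces periodic functions, fixes periodic functions, and satisfies $\|\Pi_jf\|_\alpha\le C\|f\|_{[j]}$. For $1\le j\le T-1$, the definition of $Y_j$ gives

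$$Y_{j+1}-Y_j=\nu h^2Q\,\mathcal G\Pi_ja.$$

Let $M_j,u_j$ be the values of $M,u$ at $s=j$. On $[j-1,j+1]$,

$$a-M_j^{-1}Y_j-u_j=(M^{-1}-M_j^{-1})y+M_j^{-1}(y-Y_j)+M^{-1}w+(u-u_j).$$

Use (14), (17) and $\mathcal Gu_j=0$. With $S_j=QM_j^{-1}$, this yields

$$Y_{j+1}=Y_j+\nu h^2\mathcal G(S_jY_j+\rho_j),\qquad\|\rho_j\|_\alpha\le C(e^{-cj}+\varepsilon). \tag{19}$$

All $S_j$ are self-adjoint and uniformly positive for the single inner product $\xi^*Q^{-1}\eta$. Also, $\|Y_1-P\|_\alpha\le Ch^2L$.

**Case (i): $\nu<0$.** Apply Lemma 2 to (19), starting at $j=1$, with $\kappa=|\nu|h^2$. Together with (14) and (17), it gives

$$L\le C(1+hL).$$

For small $h$, therefore, $L\le2C$ and $\varepsilon=O(h^\beta)$, independently of $T$. The right side of (18) is then less than one. So the solution never leaves the region considered, exists for all time, and satisfies (10). The second bound in (7), with (14) and (17), gives (11). Equation (1) now bounds the torque.

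Suppose that $q^d$ and $d$ are constant. Then $g$ is constant and the terms $h^\beta$ disappear. Each remaining $O(hL)$ term is bounded by $Ch$ times the size of $(x,y,w)$ on an $s$-window of fixed length. Define

$$\ell=\limsup_{s\to\infty}\big(|x|+\|y\|_{[s]}+\|w\|_{[s]}\big)<\infty,$$

now with Hölder exponent $\alpha/2$. Taking upper limits in parts (2)–(4), and using (8), gives $\ell\le Ch\ell$. Hence $\ell=0$ for small $h$.

**Case (ii): $\nu=0$.** Here $y=P$, so (17) again gives $L\le C(1+hL)$. The assertions follow from (12), (17) and (18).

**Case (iii): $\nu>0$.** Parts (1)–(4) remain valid when the local Hölder norms, including those defining $L$, are replaced by supremum norms. Suppose that $|\sigma|\le L_0$ throughout. From $y=M\sigma-w$ and (17),

$$L\le C(1+L_0+hL).$$

As before, the solution is global, $\varepsilon=O(h^\beta)$, and $Y_j$ is bounded.

Let $\xi_j$ be the first Fourier coefficient of $Y_j$. In the norm of the inner product above, (19) gives

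$$|\xi_{j+1}|\ge(1+ch^2)|\xi_j|-Ch^2(e^{-cj}+h^\beta).$$

Consequently, $|\xi_j|\ge(1+ch^2)^{j-1}(|\xi_1|-Ch^\beta)$. Boundedness forces $\xi_1=O(h^\beta)$, and so the first Fourier coefficient of $P$ is $O(h^\beta)$. A ripple $p$ changes that coefficient by exactly $p/(2i)$. This proves (iii).

**The converse.** At the set point $q^*$, as $h\to0$,

$$h^2D(z/h)\longrightarrow z(1-e^{-z})\big(zM(q^*)+\tilde\varphi(z)\hat M\big)$$

locally uniformly. Hurwitz's theorem gives a zero of $\det D$ with positive real part, and Lemma 1 applies. ∎

### B. Limits of Unfiltered Time-Delayed Estimation

Theorem 2 has a slow transient in $\sigma$, requires Hölder continuity, and assumes exact positions. Each feature reflects an obstruction that already occurs for a point mass.

**Theorem 3.** *Consider $\ddot e=\tau+d$, with measured position $e+n$ and any fixed $h>0$. In (i) and (ii), let the law be linear with compactly supported $\mu$.*

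*(i) For $d=n=0$ and every large $t$, some solution satisfies $\sup_{[t,t+h]}|\sigma|\ge ct^{-\alpha/2}$, with initial size bounded independently of $t$.*

*(ii) If $\tilde\mu(i\omega_k)=0$ for some $k\ge1$, the free loop has undamped oscillations of every amplitude. Otherwise, some bounded continuous $d$ makes the torque unbounded from zero initial data. The same signal, used instead as noise, makes the position unbounded.*

*(iii) Let $\nabla\tau$ be any causal function of time and the measured position history, possibly nonlinear or adaptive. Let $d=0$, and suppose that the noise-free loop has a solution on $[0,\infty)$. For every $\delta>0$, no finite bound on $\limsup|\dot e|$ holds over all initial conditions and all smooth noises $|n|\le\delta$.*

*Proof.* (i) By (5) and Rouché's theorem, $D$ has a zero $z_k=i\omega_k+O(k^{-2})$ for every large $k$. The solution

$$e=k^{-\alpha}\operatorname{Re}(z_k^{-2}e^{z_kt}),\qquad\tau=k^{-\alpha}\operatorname{Re}e^{z_kt}$$

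has initial size bounded in $k$. Its amplitude changes only by a bounded factor up to time $k^2+h$, and $\sigma=\tau+O(k^{-1-\alpha})$ there. Take $k=\lceil\sqrt t\,\rceil$.

(ii) If $\tilde\mu(i\omega_k)=0$, every multiple of $e=\sin\omega_kt$ is a free solution. Otherwise, let $H$ be the locally integrable kernel with transform $\tilde\mu/D$. From zero initial data, $\tau=-H*d$ when $n=0$, and $e=-H*n$ when $d=0$.

Suppose that $H*d$ were bounded for every bounded continuous $d$ with $d(0)=0$. The uniform boundedness principle would give $H\in L^1$. The identity $D\tilde H=\tilde\mu$ would then extend to the imaginary axis. Since $D(i\omega_k)=\tilde\mu(i\omega_k)\ne0$, it would give $\tilde H(i\omega_k)=1$ for all $k\ge1$. This contradicts the Riemann–Lebesgue lemma.

(iii) Let $(e,\tau)$ be a noise-free solution, and put $f=\delta\sin\omega_kt$. Then $(e+f,\tau+\ddot f)$ is a solution with noise $-f$, since the measurement is unchanged and $\nabla\ddot f=0$. Either $\limsup|\dot e|$ is already infinite, or $\limsup|\dot e+\dot f|\to\infty$ as $k\to\infty$. ∎

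For RTDC, $\tilde\mu(i\omega_k)=\nu\hat MK_1\ne0$ for all $k\ge1$. Hence Hölder continuity in Theorem 2 cannot be weakened to bounded continuity, and RTDC is itself not robust to arbitrary bounded noise.

### C. Selection of Parameters

The gains $K_1,K_2$ set the nominal response in (10), and any $\nu<0$ is admissible. The estimator and $\hat M$ are linked by (S), which does not involve $K_1,K_2$ or $\psi_1$.

A zero of $z+\lambda\tilde\varphi(z)$ in the closed right half-plane satisfies $|z|\le\lambda\|\varphi\|_1$. There is none for small $\lambda>0$, since $\tilde\varphi(0)=1$. As $\lambda$ increases, a zero can enter only at $z=i\omega\ne0$, which requires $\omega=\lambda\int\varphi(\theta)\sin(\omega\theta)\,d\theta$. Thus, for any estimator, (S) follows from

$$\lambda_{\max}\big(M^{-1}(q)\hat M\big)\int\theta\,|\varphi(\theta)|\,d\theta<1\qquad\text{for all }q.$$

For plain backward differences, the relevant zeros are the nonzero roots of $z^2+\lambda(1-e^{-z})$. This classical equation also appears in [9]. Its crossings are at $z=\pm(2m+1)\pi i$ and $\lambda=(2m+1)^2\pi^2/2$. At each of them,

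$$\operatorname{Re}\frac{dz}{d\lambda}=\frac{2\lambda}{\lambda^2+4|z|^2}>0.$$

Hence (S) is exactly

$$\hat M<\frac{\pi^2}{2}M(q)\qquad\text{for all }q,$$

and an eigenvalue above $\pi^2/2$ causes instability for small $h$. Every $\hat M$ allowed by the conventional condition is admissible, since that condition confines the eigenvalues to $(0,2)$.

Finally, $h$ is chosen below the threshold $h_0$. This threshold depends on the plant, the design parameters, the signal bounds and $R$. It is not computed explicitly here.

## IV. Conclusion

In continuous time, unfiltered time-delayed estimation creates infinitely many oscillatory modes, and the standard position-only laws destabilize them. Within the family (6), one sign decides whether these modes grow, persist or decay. With the stabilizing sign, exact positions and Hölder data, a sharp inertia condition gives semi-global tracking and an ultimately small TDE error for small delays. Global robustness to bounded position noise cannot be obtained by changing the estimator or the adaptive law. It requires a change to the torque memory itself.
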